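\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DP}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\aff}{aff}

\begin{document}

\title[Conformal mirror descent on finite sample spaces]{Conformal mirror
descent on finite sample spaces: decomposability and a computational threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

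\begin{abstract}
The $\lambda$-exponential family deforms the exponential family, and for
$\lambda<0$ its log-likelihood is no longer concave. We determine, for every
model on a finite sample space, whether maximum likelihood estimation survives
a small deformation. If the values of the statistic in any half-space span
a face of their convex hull, then for small $|\lambda|$ each step of conformal
mirror descent multiplies the likelihood gap by $O(|\lambda|)$, for all starting
points and all samples with interior mean. Otherwise, for every small
$|\lambda|$ some sample has a spurious local maximum. A hierarchical log-linear
model with counting measure is of the first kind exactly when it is
decomposable. On $N$ cells it then suffices that
$|\lambda|\le 1/(10\log_2^2N)$, while every non-decomposable model has spurious
maxima for every $\lambda<0$. For the deformation of $d$ independent coins, the
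iteration converges geometrically when $|\lambda|\le 1/(24d)$, and approximating
the maximum likelihood is NP-hard when $|\lambda|\ge d^{-1+\varepsilon}$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Exponential families owe much of their role in statistics and machine learning
to convex duality \cite{BN78,A16}. Their log-likelihood is concave, so local
search finds the maximum likelihood estimate for any data, whether or not the
model is correct. The {\it $\lambda$-exponential family} \cite{W18,WZ22},
a reparameterization of the $q$-exponential family \cite{N11,AO11}, replaces the
exponential by a power. It has a duality of its own, which tends to convex
duality as $\lambda\to0$. Negative values of $\lambda$ give power-law decay, and
are the ones used for robustness \cite{DV10}.

Kainth, Wong and Rudzicz \cite{KWR24} turned this duality into an algorithm, the
{\it conformal mirror descent}, and applied it to parameter estimation. They
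noted that the log-loss is typically not convex, so their convergence theorem
does not cover it. Tian, Wong, Yang and Zhang \cite{TWYZ25} studied a fixed
point iteration for the estimate, which is a full-batch step of conformal mirror
descent. Under regularity assumptions they proved that it increases the
likelihood, and they left uniqueness of the fixed point open. The basic question
is therefore which $\lambda$-exponential families can be fitted. One might
expect that all of them can once $\lambda$ is close to $0$. We answer the
question in this regime for all finite sample spaces, and the expectation turns
out to be false. The setting is described in Section~\ref{sec:background}.

In Section~\ref{sec:main} we attach to a model a number $\rho$ which measures
how overdispersed the data can be. If $\rho<1$, every step multiplies the
likelihood gap by at most $\rho$, for all data whose mean statistic is interior.
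If $\rho>1$, the estimate is not always unique (Theorem~\ref{thm:rate}). We then
prove a dichotomy as $\lambda\uparrow0$ (Theorem~\ref{thm:dichotomy}). Either
$\rho=O(|\lambda|)$, or for every small $|\lambda|$ some sample has a spurious
local maximum. The alternative is decided by a combinatorial condition on the
statistic, which we call the {\it face property}.

We give two applications. Section~\ref{sec:hierarchical} treats hierarchical
log-linear models with counting measure, which include discrete graphical
models. For these the face property is equivalent to decomposability
(Theorem~\ref{thm:hierarchical}). A decomposable model with $N$ cells has
$\rho\le1/2$ when $|\lambda|\le1/(10\log_2^2N)$, and this range is optimal up to
a factor of order $\log\log N$. Every other hierarchical model, starting with
three binary variables and their pairwise interactions, has spurious maxima for
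every $\lambda<0$.

In Section~\ref{sec:coins} we show that the restriction on $\lambda$ is not
specific to local search. For the deformation of $d$ independent coins we have
$\rho\le1/2$ when $|\lambda|\le1/(24d)$, whereas approximating the maximum
likelihood is NP-hard when $|\lambda|\ge d^{-1+\varepsilon}$
(Theorem~\ref{thm:coins}). In particular it is NP-hard for every fixed
$\lambda<0$, although at $\lambda=0$ the estimate is the sample mean.
Section~\ref{sec:discussion} discusses related work and what remains open.

{\it Notation}: Throughout, $\lambda<0$ and $s=-1/\lambda>0$. Operations on
functions on the sample space $\X$ are pointwise, and $\sum a$ means
$\sum_{x\in\X}a(x)$. The indicator of a set $E$ is $\one_E$.

\section{From exponential to $\lambda$-exponential families}
\label{sec:background}

\subsection{Log-linear models}
A {\it model} consists of a set $\X$ with $N<\infty$ points, a reference weight
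$\nu>0$ on $\X$, and an injective statistic $F:\X\to\R^d$. We choose coordinates
so that the polytope $\PP=\operatorname{conv}F(\X)$ has the origin in its
interior. Let $\LL$ be the span of the functions $1,F^1,\ldots,F^d$, and let
$\LL_+$ be the open cone of its strictly positive elements. We write $a\sim b$
if $a$ and $b$ have the same moments, that is, $\sum ah=\sum bh$ for all
$h\in\LL$.

A nonempty set $E\subset\X$ is {\it facial} if it is the zero set of
a nonnegative function in $\LL$. Equivalently, $E$ is the preimage of a face of
$\PP$, possibly $\PP$ itself. Restricting $\LL$ and $\nu$ to $E$ gives another
model.

Data are represented by a probability vector $\mu$ on $\X$, which we call
a {\it sample} if its entries are rational. A nonzero vector $\mu\ge0$ is
{\it regular} if its support lies in no proper facial set. For a probability
vector this says that $\sum\mu F$ is interior to $\PP$. It is the classical
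condition under which the exponential family
$\nu e^{\DP{\theta}{F}-\phi(\theta)}$ has a maximum likelihood estimate
\cite{BN78}.

\subsection{The deformed likelihood}
The $\lambda$-exponential family of the model is
\begin{equation}\label{eqn:family}
p_\theta(x)=\nu(x)\,(1+\lambda\DP{\theta}{F(x)})^{1/\lambda}
e^{-\varphi(\theta)},
\end{equation}
where $\theta$ ranges over the vectors with $1+\lambda\DP{\theta}{F}>0$ on $\X$.
Each $\xi\in\LL_+$ is a positive multiple of exactly one function
$1+\lambda\DP{\theta}{F}$, and then $p_\theta\propto\nu\xi^{-s}$. The
{\it log-loss} is $f_\mu(\theta)=-\sum\mu\log p_\theta$. A {\it spurious
maximum} of the likelihood is a local minimum of $f_\mu$ which is not global.

It is convenient to drop the normalization and work with
\begin{equation}\label{eqn:ell}
\ell_\mu(\xi)=\sum\mu\log\xi+\frac1s\sum\nu\xi^{-s},\qquad\xi\in\LL_+.
\end{equation}
Along each ray of $\LL_+$ this function has one stationary point. It is the
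minimum on the ray, it is characterized by $\sum\nu\xi^{-s}=1$, and there
\begin{equation}\label{eqn:ell.f}
s\,\ell_\mu(\xi)=f_\mu(\theta)+1+\sum\mu\log\nu .
\end{equation}
So the stationary points, local minima and global minima of $\ell_\mu$
correspond to those of $f_\mu$. In \eqref{eqn:ell} we may let $\mu$ have any
total mass, because $\ell_{t\mu}(t^{-1/s}\xi)-t\ell_\mu(\xi)$ does not depend on
$\xi$. For $0<\lambda<1$ the analogous objective
$-\frac1\lambda\sum\mu\log\xi+\sum\nu\xi^{1/\lambda}$ is convex, which is why we
consider only $\lambda<0$.

\subsection{Conformal mirror descent}
The dual variable of $\theta$ is the escort expectation
$\eta=\sum wF/\sum w$, where $w=\nu\xi^{-s-1}$ \cite{WZ22}. Averaged over the
data, the dual Euler step of \cite{KWR24} reads
\[
\eta_{k+1}=\eta_k+\delta_k\sum\mu\,
\frac{1+\lambda\DP{\theta_k}{\eta_k}}{1+\lambda\DP{\theta_k}{F}}\,(F-\eta_k).
\]
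We take the step size $\delta_k$ for which $\eta_k$ cancels on the right. With
$\xi_k\propto1+\lambda\DP{\theta_k}{F}$, this gives the iteration of
\cite{TWYZ25}:
\begin{equation}\label{eqn:step}
\eta_{k+1}=\frac{\sum(\mu/\xi_k)F}{\sum\mu/\xi_k}.
\end{equation}

Recovering $\theta_{k+1}$ is a convex problem. For a regular vector $c$, put
\begin{equation}\label{eqn:H}
H(c)=\min_{\xi\in\LL_+}\Big\{\sum c\,\xi+\frac1s\sum\nu\xi^{-s}\Big\}.
\end{equation}
The objective blows up at the boundary of $\LL_+$ and, by regularity, at
infinity. Its Hessian is the positive definite form
\[
Q_\xi(h)=(s+1)\sum\nu\xi^{-s-2}h^2,\qquad h\in\LL .
\]
Hence there is a unique minimizer $\xi[c]$. It depends smoothly on $c$ and is
characterized by $\nu\,\xi[c]^{-s-1}\sim c$. For regular $\mu$ the step
\eqref{eqn:step} is therefore well defined, and $\xi_{k+1}\propto\xi[\mu/\xi_k]$.

\section{Convergence and spurious maxima}\label{sec:main}

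\subsection{Overdispersion}
We first identify the quantity that governs the iteration.

\begin{definition}[Overdispersion]\label{def:kappa}
The overdispersion of the family \eqref{eqn:family} is
\begin{equation}\label{eqn:kappa}
\kappa=\sup\frac{\sum c\,h^2/\xi}{\sum w\,h^2/\xi},\qquad w=\nu\xi^{-s-1},
\end{equation}
where the supremum is over $\xi\in\LL_+$, nonzero $h\in\LL$, and $c\ge0$ with
$c\sim w$. We set $\rho=\kappa/(s+1)$, so that $\rho\le\kappa|\lambda|$.
\end{definition}

The condition $c\sim w$ says that $\xi$ is a stationary point of $\ell_\mu$ for
the data $\mu=c\xi$. The ratio in \eqref{eqn:kappa} then compares the second
moment of the score $h/\xi$ under the data with its second moment under the
fitted model. Although $\rho$ involves only stationary points, it controls the
iteration globally.

\begin{theorem}[Global rate]\label{thm:rate}
\leavevmode
\begin{enumerate}
\item[(i)] If $\rho<1$, then for every regular $\mu$ the log-loss has exactly
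one stationary point $\theta^*$, which is its global minimizer. From any
$\theta_k$, the step \eqref{eqn:step} satisfies
\[
f_\mu(\theta_{k+1})-f_\mu(\theta^*)\le
\rho\,\big(f_\mu(\theta_k)-f_\mu(\theta^*)\big).
\]
\item[(ii)] If $\rho>1$, then for some probability vector $\mu>0$ the log-loss
has at least two global minimizers.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a regular $\mu$. For a real function $u$ on its support, let $c=e^u$,
extended by zero, and define
\[
G(u)=H(e^u),\qquad J(u)=G(u)+\sum\mu\,(\log\mu-1-u).
\]
Bounding the objective in \eqref{eqn:H} from below in terms of $\min\xi$ shows
that $H(c)\ge\mathrm{const}\cdot(\sum c)^{s/(s+1)}$. Hence $G(u)-\sum mu$ is
coercive for every positive vector $m$ on the support of $\mu$, locally
uniformly in $m$. By the envelope theorem, $\nabla G(u)=c\,\xi[c]$.

Let ${\bf D}[\mu:m]=\sum(\mu\log(\mu/m)-\mu+m)\ge0$. Expanding the definitions
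gives $J(u)=\min_\xi\{\ell_\mu(\xi)+{\bf D}[\mu:c\xi]\}$, with the minimum
attained only at $\xi[c]$. In particular,
\begin{equation}\label{eqn:J}
J(u)=\ell_\mu(\xi[c])+{\bf D}[\mu:\nabla G(u)],\qquad
J(\log(\mu/\xi))\le\ell_\mu(\xi).
\end{equation}
So $J$ and $\ell_\mu$ have the same minimum $\ell^*$, and the maps
$u\mapsto\xi[e^u]$ and $\xi\mapsto\log(\mu/\xi)$ are inverse bijections between
their sets of minimizers.

(i) Write $\xi=\xi[c]$ and $m=c\xi$. Let $h\in\LL$ be the derivative of
$\xi[e^u]$ in a direction $v$. Differentiating $\nu\xi^{-s-1}\sim c$ and pairing
with $h$ gives $Q_\xi(h)=-\sum cvh$. By the Cauchy--Schwarz inequality and
Definition~\ref{def:kappa},
\[
Q_\xi(h)^2\le\Big(\sum mv^2\Big)\Big(\sum c\,h^2/\xi\Big)
\le\Big(\sum mv^2\Big)\rho\,Q_\xi(h).
\]
Therefore
\[
\nabla^2G(u)[v,v]=\sum mv^2-Q_\xi(h)\ge(1-\rho)\sum mv^2 .
\]
Thus $G$ is strictly convex, and by coercivity $\nabla G$ is a diffeomorphism
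onto the positive orthant. The convex conjugate satisfies
$\nabla^2G^*(m)\preceq(1-\rho)^{-1}\operatorname{diag}(1/m)$ there. Now
$\operatorname{diag}(1/m)$ is the Hessian of the generator of ${\bf D}$, so the
same comparison holds between the Bregman divergence of $G^*$ and ${\bf D}$.
This means that
\[
J(u)-\ell^*=G(u)+G^*(\mu)-\sum\mu u\le\frac{{\bf D}[\mu:\nabla G(u)]}{1-\rho}.
\]
By the first relation in \eqref{eqn:J},
$\ell_\mu(\xi[c])-\ell^*\le\rho\,(J(u)-\ell^*)$. Taking $c=\mu/\xi_k$ and using
the second relation, we obtain
\begin{equation}\label{eqn:contraction}
\ell_\mu(\xi[\mu/\xi_k])-\ell^*\le\rho\,(\ell_\mu(\xi_k)-\ell^*)
\qquad\text{for all }\xi_k\in\LL_+ .
\end{equation}
Scaling $\xi_k$ so that \eqref{eqn:ell.f} holds gives the stated inequality.
A stationary point of $\ell_\mu$ satisfies $\xi=\xi[\mu/\xi]$, so it is
a minimizer by \eqref{eqn:contraction}. It is unique because $J$ is strictly
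convex.

(ii) Choose $\xi,c,h$ as in Definition~\ref{def:kappa} with
$\sum ch^2/\xi>Q_\xi(h)$. Mixing $c$ with a little of $w$, we may assume $c>0$.
For $\mu_0=c\xi$ we have $\xi=\xi[c]$ and $\nabla G(\log c)=\mu_0$, while
\[
\nabla^2\ell_{\mu_0}(\xi)[h,h]=Q_\xi(h)-\sum c\,h^2/\xi<0 .
\]
So $\log c$ does not minimize $G(u)-\sum\mu_0u$.

Suppose that $G(u)-\sum\mu u$ has a unique minimizer $u(\mu)\in\R^N$ for every
$\mu>0$. The map $\mu\mapsto u(\mu)$ is continuous by coercivity, and it is
injective because $\nabla G(u(\mu))=\mu$. Its image is open by invariance of
domain. The image is also closed: if $u(\mu_j)\to u$, then
$\mu_j\to\nabla G(u)>0$, and $u$ is the minimizer for the limit. Hence the image
contains $\log c$, which must be $u(\mu_0)$. This is a contradiction.
\end{proof}

\subsection{The face property}
We now let $\lambda$ approach $0$. For $S\subset\X$, write
$\overline S=\{x\in\X:F(x)\in\aff F(S)\}$.

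\begin{definition}[Face property]\label{def:face}
A model has the face property if $\overline S$ is facial for every nonempty set
of the form $S=\{h<0\}$ with $h\in\LL$.
\end{definition}

In words, for every energy function in the model and every threshold, the states
below the threshold span a face of $\PP$. The property does not involve $\nu$ or
$\lambda$.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
\leavevmode
\begin{enumerate}
\item[(i)] If the model has the face property, then $\kappa$ is bounded
uniformly in $\lambda<0$. Hence Theorem~\ref{thm:rate}(i) applies for all
sufficiently small $|\lambda|$, with $\rho=O(|\lambda|)$.
\item[(ii)] Otherwise, for every sufficiently small $|\lambda|$ there is
a sample with full support whose likelihood has a spurious maximum.
\end{enumerate}
\end{theorem}

For part (ii) we need a notion of local minimum that survives perturbation. Let
$g$ be continuous on a relatively closed set $\Omega\subset\LL_+$. A compact set
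$B\subset\LL_+$ is a {\it well} of $g$ if
\begin{equation}\label{eqn:well}
\inf_\Omega g<\min_{B\cap\Omega}g<\min_{\partial B\cap\Omega}g,
\end{equation}
where the boundary is taken in $\LL$ and $\min\emptyset=\infty$.

\begin{lemma}\label{lem:well}
\leavevmode
\begin{enumerate}
\item[(a)] If the set of minimizers of $g$ is compact and disconnected, then
there are arbitrarily small $v\in\R^N$ for which $g+\sum v\log\xi$ has a well.
\item[(b)] Let $E$ be facial, possibly $E=\X$. Suppose that for some $\mu>0$ on
$E$, the function \eqref{eqn:ell} of the restricted model has a well. Then some
sample with full support on $\X$ has a spurious maximum.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Split the set $M$ of minimizers into nonempty disjoint compact sets $M_1$
and $M_2$. Let $\xi_1$ maximize the Euclidean norm of $\log\xi$ over $M$, say
with $\xi_1\in M_1$, and put $v=-\log\xi_1$. Then $\xi_1$ is the only minimizer
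of $\sum v\log\xi$ on $M$. Take a compact neighborhood $B$ of $M_2$, disjoint
from $M_1$, on which $\sum v\log\xi>\sum v\log\xi_1$. It is a well of
$g+\epsilon\sum v\log\xi$ for all small $\epsilon>0$.

(b) Let $B$ be the well. The inequalities \eqref{eqn:well} are strict, so we may
take $\mu$ rational. Extend $\mu$ by a rational $\delta>0$ outside $E$. This
adds
\[
r_\delta(\xi)=\sum_{x\notin E}\Big(\delta\log\xi(x)+\frac1s\nu(x)\xi(x)^{-s}\Big)
\]
to the restricted function. The minimum of each summand over $\xi(x)>0$ tends to
$0$ with $\delta$. Next fix a linear extension $\zeta\mapsto\tilde\zeta$ from
$\LL|_E$ to $\LL$, and a function $e\ge0$ in $\LL$ with zero set $E$. Then
$r_\delta(\tilde\zeta+e/\delta)\to0$, locally uniformly in $\zeta>0$. So for
small $\delta$,
\[
\inf\ell_\mu<\inf_{\xi|_E\in B}\ell_\mu<\inf_{\xi|_E\in\partial B}\ell_\mu .
\]
Since $\mu>0$, the sublevel sets of $\ell_\mu$ are compact. The middle infimum
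is therefore attained, at a local minimum which is not global.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
(i) Let $\xi,w,c,h$ be as in Definition~\ref{def:kappa}. Order $\X$ by the
values of an injective element of $\LL$ close to $\xi$. Then $\xi$ is
nondecreasing, and every initial segment has the form required in
Definition~\ref{def:face}. Put $S_{-1}=\emptyset$. For $k=0,\ldots,d$, let $b_k$
be the first point outside $S_{k-1}$, and let
$S_k=\overline{\{b_0,\ldots,b_k\}}$. The initial segment ending at $b_k$ has the
same span, so $S_k$ is the zero set of some $e_k\ge0$ in $\LL$. Put $e_{-1}=1$,
and note that $S_d=\X$.

Below, the constants $C_j$ depend only on the model and the ordering. Let
$x\in S_k\setminus S_{k-1}$. Since $\xi\ge\xi(b_k)$ outside $S_{k-1}$,
\[
c(x)\le C_1\sum c\,e_{k-1}=C_1\sum w\,e_{k-1}\le C_2\,\xi(b_k)^{-s-1}.
\]
Also $F(x)$ is an affine combination of $F(b_0),\ldots,F(b_k)$, so
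$h(x)^2\le C_3\sum_{i\le k}h(b_i)^2$. As $\xi(b_i)\le\xi(b_k)\le\xi(x)$ for
$i\le k$, we get
\[
\frac{c(x)h(x)^2}{\xi(x)}\le C_2C_3\sum_{i\le k}\xi(b_i)^{-s-2}h(b_i)^2
\le C_4\sum w\,h^2/\xi .
\]
Sum over $x$. There are finitely many orderings, so $\kappa$ is bounded
independently of $s$.

(ii) Let $S=\{h<0\}$ be nonempty with $\overline S$ not facial, and let
$O=\X\setminus S$. After adding a small constant to $h$ and rescaling it, the
function $\xi_0=1+h\in\LL_+$ satisfies $\xi_0<1$ on $S$ and $\xi_0>1$ on $O$.
Consider the polyhedron and the functions
\[
\Omega=\{\xi\in\LL:\ \xi=\xi_0\text{ on }S,\ \xi\ge1\text{ on }O\},\qquad
g_a(\xi)=\sum_{x\in O}a(x)\log\xi(x),
\]
where $a\in(0,\infty)^O$. Each $g_a$ is coercive and strictly concave on
$\Omega$, so it attains its minimum, and only at vertices.

We claim that some $g_a$ has more than one minimizer. If not, the sets of $a$
for which a given vertex is optimal form a finite closed partition of
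$(0,\infty)^O$. By connectedness one vertex $\xi_1$ is optimal for all $a$.
Letting $a$ approach the coordinate vectors shows that $\xi_1\le\xi$ for all
$\xi\in\Omega$. The function $\xi_0-\xi_1\ge0$ vanishes on $\overline S$. If
$x\notin\overline S$, some $e\in\LL$ vanishes on $S$ and has $e(x)<0$. Then
$\xi_0+\epsilon e\in\Omega$ for small $\epsilon>0$, so $\xi_0(x)>\xi_1(x)$. Thus
$\overline S$ is facial, a contradiction.

By Lemma~\ref{lem:well}(a) we can now fix $a$ such that $g_a$ has a well $B$ on
$\Omega$. Let $\mu=\nu\xi_0^{-s}$ on $S$ and $\mu=a$ on $O$. Up to an additive
constant, $\ell_\mu=g_a+R_s$, where
\[
R_s(\xi)=\sum_{S}\nu\xi_0^{-s}\Big(\log\frac{\xi}{\xi_0}
+\frac{(\xi/\xi_0)^{-s}-1}{s}\Big)+\frac1s\sum_O\nu\xi^{-s}.
\]
The function $t\mapsto\log t+(t^{-s}-1)/s$ decreases to $0$ on $(0,1]$ and
increases on $[1,\infty)$. For $t\ne1$ it has a positive, possibly infinite,
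limit as $s\to\infty$. Moreover $\xi_0^{-s}\to\infty$ on $S$. Hence $R_s\ge0$,
$R_s\to0$ uniformly on $\Omega$, and $R_s\to\infty$ uniformly on compact subsets
of $\LL_+\setminus\Omega$. It follows that
\[
\min_K\,(g_a+R_s)\longrightarrow\min_{K\cap\Omega}g_a
\qquad\text{for every compact }K\subset\LL_+ .
\]
Apply this to $B$, to $\partial B$ and to a minimizer of $g_a$. We find that $B$
is a well of $\ell_\mu$ for all large $s$, and Lemma~\ref{lem:well}(b) completes
the proof.
\end{proof}

\begin{example}
Every model with $d=1$ has the face property. So does the vertex set of a simple
polytope. Indeed, under a generic linear ordering each vertex after the first is
adjacent to an earlier one, and a face together with an edge leaving it spans
a face. On the other hand, let $F(\X)$ consist of the vertices of a triangle and
its center. A half-plane can contain just one vertex and the center, and these
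do not span a face. So this model on four points has spurious maxima for all
small $|\lambda|$.
\end{example}

\section{Hierarchical log-linear models}\label{sec:hierarchical}

Let $\X=\prod_{i\in V}\X_i$ with $|\X_i|\ge2$, and let $\nu=1$. Let $\Delta$ be
a family of subsets which covers $V$ and in which no member contains another.
The {\it hierarchical model} of $\Delta$ is the one for which $\LL$ consists of
the sums $\sum_{C\in\Delta}g_C(x_C)$, where $x_C=(x_i)_{i\in C}$.

The model is {\it decomposable} if the members of $\Delta$ can be arranged in
a {\it junction tree}, that is, a tree in which the members containing any given
variable form a subtree. Join two variables by an edge if they lie in a common
member. Then the model is decomposable if and only if this graph has no
chordless cycle of length at least four and each of its cliques lies in a member
of $\Delta$ \cite[Chapter 2]{L96}.

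\begin{theorem}[Decomposability]\label{thm:hierarchical}
Consider a hierarchical model with $N$ cells and $\nu=1$.
\begin{enumerate}
\item[(i)] If it is decomposable and $|\lambda|\le1/(10\log_2^2N)$, then
$\kappa\le5|\Delta|^2$ and $\rho\le1/2$.
\item[(ii)] If it is not decomposable, then for every $\lambda<0$ some sample
with full support has a spurious maximum.
\end{enumerate}
In particular, the model has the face property if and only if it is
decomposable.
\end{theorem}

The difficulty in (i) is that the deformed distributions are not Markov. The
next lemma shows that the two sides of a separator are nevertheless weakly
correlated.

\begin{lemma}\label{lem:blocks}
Let $N\ge2$ and $\sigma>0$.
\begin{enumerate}
\item[(a)] Let $z$ be a function with minimum $0$ on a set of at most $N$
points. Under the law proportional to $(1+z)^{-\sigma}$, we have
$\E(1+z)^k\le N^{k/\sigma}$ for $0\le k\le\sigma$.
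\item[(b)] Let $\sigma\ge10\log_2^2N$ and $M>0$. Let $\alpha$ and $\beta$ be
functions with minimum $0$ on two sets of at most $N$ points each. If $(a,b)$
has law proportional to $(M+\alpha(a)+\beta(b))^{-\sigma}$, then for all
functions $U$ and $D$,
\[
\Var D(b)\le\tfrac{16}{15}\,\E\,(U(a)+D(b))^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $q=(1+z)^{-\sigma}$, so that $\sum q\ge1$. H\"older's inequality gives
\[
\sum q^{1-k/\sigma}\le N^{k/\sigma}\Big(\sum q\Big)^{1-k/\sigma}
\le N^{k/\sigma}\sum q .
\]

(b) For $t\ge0$, let $\E_t$ refer to the law of $a$ proportional to
$(M+\alpha+t)^{-\sigma}$, and put $z=\alpha/(M+t)$. Apply (a) with
$k=\sigma/\log_2N\ge10$. Since $(1+z)^k\ge1+k(k-1)z^2/2$, we obtain
\[
\sigma\,\E_tz^2\le\frac{2\sigma}{k(k-1)}\le\frac29 .
\]
If $g$ is $1$-Lipschitz, then
\[
\Big|\frac{d}{dt}\E_t\,g(\alpha)\Big|
=\Big|\Cov_t\Big(g(\alpha),\frac{\sigma}{M+\alpha+t}\Big)\Big|
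\le\frac{\sigma\Var_t\alpha}{(M+t)^2}\le\frac14 .
\]
So conditioning on $b$ sends a function of $\alpha$ to a function of $\beta$
with at most a quarter of the Lipschitz constant. The same holds with the two
sides exchanged.

Let $r$ be the maximal correlation of $a$ and $b$. Then $r^2$ is the top
eigenvalue of $D\mapsto\E[\,\E[D\mid a]\mid b\,]$ on centered functions of $b$.
If $r>0$, an eigenfunction is a nonconstant function of $\beta$, and comparing
Lipschitz constants gives $r^2\le1/16$. Finally,
$\Var(U+D)\ge(1-r^2)\Var D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchical}]
(i) Let $\xi,w,c,h$ be as in Definition~\ref{def:kappa}. Put $\sigma=s+2$ and
$\omega=\xi^{-\sigma}$, and let $\|\cdot\|$ be the norm of $L^2(\omega)$. The
denominator in \eqref{eqn:kappa} is $\|h\|^2$.

Root a junction tree and write $h=\sum_Cg_C(x_C)$. For a member $C$ other than
the root, let $T$ be its intersection with its parent, and let $D_C$ be the sum
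of $g_{C'}$ over $C$ and its descendants. Once $x_T$ is fixed, the remaining
variables split into those that occur in this subtree and the others. By the
junction tree property, $D_C$ depends only on the first group and $h-D_C$ only
on the second. The function $\xi$ splits in the same way. Applying
Lemma~\ref{lem:blocks}(b) for each value of $x_T$ and summing, we find that
\[
\widetilde D_C=D_C-\E_\omega[D_C\mid x_T]\qquad\text{satisfies}\qquad
\|\widetilde D_C\|^2\le\tfrac{16}{15}\|h\|^2 .
\]
For the root put $\widetilde D_C=h$. Define
$h_C=\widetilde D_C-\sum_{C'}\widetilde D_{C'}$, where $C'$ runs over the
children of $C$. Then $h_C$ is a function of $x_C$, and
\[
h=\sum_Ch_C,\qquad\sum_C\|h_C\|\le2|\Delta|\sqrt{16/15}\,\|h\| .
\]

Fix $C$ and a level set $A$ of $x_C$, and let $M=\min_A\xi$. Since
$\one_A\in\LL$, Lemma~\ref{lem:blocks}(a) with $k=1$ gives
\[
\sum_Ac/\xi\le\frac1M\sum_Ac=\frac1M\sum_A\omega\xi\le N^{1/\sigma}\sum_A\omega .
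\]
Hence $\sum c\,h_C^2/\xi\le N^{1/\sigma}\|h_C\|^2$. By the triangle inequality
in $L^2(c/\xi)$,
\[
\kappa\le N^{1/\sigma}\cdot4|\Delta|^2\cdot\tfrac{16}{15}\le5|\Delta|^2,
\]
because $N^{1/\sigma}\le2^{1/10}$. Each member of $\Delta$ contains a variable
that first appears there on the way down from the root. So
$|\Delta|\le|V|\le\log_2N$, and $\rho\le1/2$.

(ii) We first find a facial set on which the model is the {\it parity model}:
\begin{equation}\label{eqn:parity}
E=E_0\cup E_1,\quad|E_0|=|E_1|=q\ge4,\quad
\LL|_E=\Big\{\xi:\sum_{E_0}\xi=\sum_{E_1}\xi\Big\}.
\end{equation}
Restricting the states of some variables gives a facial set, and so does
forbidding some joint states of adjacent variables. Suppose that some clique
lies in no member of $\Delta$, and take a minimal one, of size $k\ge3$. Restrict
its variables to two states and all other variables to one state. What remains
of $\LL$ is the space of functions on $\{0,1\}^k$ without interaction of order
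$k$. This is \eqref{eqn:parity}, with $E_0$ and $E_1$ the even and odd points.
If there is no such clique, there is a chordless cycle $i_1,\ldots,i_k$ with
$k\ge4$. Restrict in the same way, and impose $x_{i_3}=\cdots=x_{i_k}$. What
remains is the pairwise model on $\{0,1\}^3$, which is again
\eqref{eqn:parity}. By Lemma~\ref{lem:well}(b), it suffices to find a well in
the parity model.

Pick two points $y,y'\in E_1$. Let $\xi=1$ on $E_0$, let $\xi=3/2$ at $y$ and
$y'$, and let $\xi=(q-3)/(q-2)$ on the rest of $E_1$. Take
$c=w+\one_{E_1}-\one_{E_0}\ge0$ and $h=\one_{\{y\}}-\one_{\{y'\}}$. Then
\[
\kappa\ge c(y)/w(y)=1+(3/2)^{s+1}>1+s,
\]
since $(3/2)^s\ge es\log(3/2)>s$. By Theorem~\ref{thm:rate}(ii), $\ell_\mu$ has
at least two minimizers for some $\mu>0$. The set of minimizers is compact. We
show that it is countable, hence disconnected, so that Lemma~\ref{lem:well}(a)
provides the well.

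Let $\psi_x(t)=\mu(x)/t-t^{-s-1}$. At a stationary point there is a multiplier
$\tau$ such that $\psi_x(\xi(x))=\tau$ on $E_1$ and $\psi_x(\xi(x))=-\tau$ on
$E_0$. By symmetry it suffices to consider $\tau\ge0$. The function $\psi_x$
increases from $-\infty$ to a positive maximum, its only critical point, and
then decreases to $0$. So each $\tau$ allows finitely many $\xi$, and
$\tau\le\bar\tau=\min_{x\in E_1}\max\psi_x$.

On $(0,\bar\tau)$ the solutions are analytic in $\tau$. For $x\in E_0$ there is
one, which is bounded and decreasing. For $x\in E_1$ there are two: the smaller
is increasing, and the larger tends to $\infty$ as $\tau\to0$. For each choice
of branches, the analytic function $\sum_{E_1}\xi-\sum_{E_0}\xi$ is therefore
strictly increasing or unbounded. It has countably many zeros, as required.

The last assertion of the theorem follows from (i), (ii) and
Theorems~\ref{thm:rate} and~\ref{thm:dichotomy}.
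\end{proof}

\begin{example}[Markov chains]\label{eg:chain}
We show that the range in Theorem~\ref{thm:hierarchical}(i) is nearly optimal.
First, $\kappa$ cannot increase on restriction to a facial set $E$. To see this,
extend $\xi$ and $h$ from $E$ to $\X$, and add to $\xi$ a large multiple of
a nonnegative function with zero set $E$. Put $c=w$ outside $E$. The new terms
in \eqref{eqn:kappa} vanish in the limit.

Now let $\Delta$ be the set of edges of a path of $2k+1$ variables with states
$\{0,1,2\}$. Let $E$ be the facial set on which the middle variable is $0$ and
each half of the path is either identically $0$ or nowhere $0$. Let $u$ and $v$
be the indicators that the left and the right half are nowhere $0$. Put
\[
t=\frac{k\log2}{s+1},\qquad\xi=1+\frac{e^{2t}-1}{2}(u+v),\qquad h=u-v .
\]
Under $w$, the events $u=v=0$ and $u=v=1$ have mass $1$ each, and the two mixed
events have mass $(\cosh t)^{-s-1}$ each. Let $c$ make the two halves
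independent, with the same marginals as $w$. Then $c\sim w$, and
\eqref{eqn:kappa} gives $\kappa\ge\frac12(\cosh t)^{s+1}$.

This bound decreases in $s$. At $s+1=k^2/(10\log k)$ it equals
$k^{5\log^22+o(1)}$, and $5\log^22>2$. So for large $k$ we have $\rho>1$
whenever $s+1\le k^2/(10\log k)$. Since $N=3^{2k+1}$, uniqueness of the estimate
fails once $|\lambda|$ exceeds a constant times $\log\log N/\log^2N$.
\end{example}

\section{A computational threshold for independent coins}\label{sec:coins}

We now take $\X=\{0,1\}^d$, $\nu=1$ and $F(x)=2x-1$. At $\lambda=0$ this is the
model of $d$ independent coins. A sample is given as a list of $n$ points, and
it is regular when no coordinate is constant on it.

\begin{theorem}[Threshold for independent coins]\label{thm:coins}
\leavevmode
\begin{enumerate}
\item[(i)] If $|\lambda|\le1/(24d)$, then $\rho\le1/2$. If moreover $s$ is an
integer, then for a regular sample one can compute $\theta$ with
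$f_\mu(\theta)\le\min f_\mu+\delta$ in time polynomial in $d$, $n$, $s$ and
$\log(1/\delta)$.
\item[(ii)] If $d\ge2$ and $|\lambda|>1/(d-1)$, then $\rho>1$.
\item[(iii)] Fix $0<\varepsilon<1$, and let $\lambda=\lambda_d$ satisfy
$|\lambda_d|\ge d^{-1+\varepsilon}$ for all large $d$. Then it is NP-hard to
approximate $\min f_\mu$ within an additive error $d^{1-\varepsilon}$, even for
regular samples with $n\le d$.
\end{enumerate}
\end{theorem}

For comparison, $0\le\min f_\mu\le d\log2$ always holds. Part (iii) rests on
a combinatorial description of the maximum likelihood. Given an ordering of the
coordinates and a point $z\in\X$, let $K(x)$ be the number of leading
coordinates on which $x$ agrees with $z$, counted up to the first disagreement.
Let $A(\mu)$ be the maximum of $\sum\mu K$ over all orderings and all $z$. We
will also use that every $\xi\in\LL_+$ can be written as
\begin{equation}\label{eqn:cube}
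\xi(x)=a_0+\sum_{i=1}^da_i\one_{\{x_i\ne z_i\}},\qquad a_0>0,\quad a_i\ge0,
\end{equation}
where $z$ is a minimizer of $\xi$.

\begin{lemma}\label{lem:prefix}
For every $\mu$ and every $\lambda<0$,
\[
\Big|\,d-\frac{\inf f_\mu}{\log2}-A(\mu)\Big|\le(s+1)\log_2(d+2).
\]
\end{lemma}

\begin{proof}
Given $\xi$ as in \eqref{eqn:cube}, order the coordinates so that
$a_1\ge\cdots\ge a_d$. If $K(x)=k<d$, then $\xi(x)\ge a_0+a_{k+1}$. Each of the
$2^{d-k}$ points $x'$ with $K(x')\ge k$ then has $\xi(x')\le d\,\xi(x)$. Hence
$p_\theta(x)\le d^s2^{K(x)-d}$, and this is trivial when $K(x)=d$.

Conversely, given an ordering and $z$, take $a_i=2^{-i/s}$ for $1\le i\le d$ and
$a_0=2^{-(d+1)/s}$. Then $(d+1)^{-s}2^{K+1}\le\xi^{-s}\le2^{K+1}$, and
$\sum2^{K+1}=(d+2)2^d$. Hence $p_\theta(x)\ge(d+2)^{-s-1}2^{K(x)-d}$. Take
logarithms in both bounds and average over $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coins}]
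(i) We show that $\kappa\le12d$. Let $\xi,w,c,h$ be as in
Definition~\ref{def:kappa}. We may take $z=0$ in \eqref{eqn:cube} and scale
$\xi$ so that $w$, and hence $c$, is a probability vector. Write
$h=h_0+t\xi$ with $\E_wh_0=0$. Passing from $h_0$ to $h$ adds the same amount
$t^2\E_w\xi$ to the numerator and the denominator in \eqref{eqn:kappa}. So it
suffices to treat $h=\sum_i\beta_i(x_i-q_i)$, where $q_i=\E_wx_i=\E_cx_i$.

Since $s+1\ge d$, Lemma~\ref{lem:blocks}(a) gives
\[
q_i(a_0+a_i)\le\E_w\xi\le2a_0,\qquad\E_w[\xi\mid x_i=1]\le2(a_0+a_i).
\]
By the Cauchy--Schwarz inequality and the first bound,
\[
\E_c\frac{h^2}{\xi}\le d\sum_i\beta_i^2\Big(\frac{q_i}{a_0+a_i}
+\frac{q_i^2}{a_0}\Big)\le3d\sum_i\frac{\beta_i^2q_i}{a_0+a_i}.
\]
The weight $w/\xi\propto\int_0^\infty t^{s+1}e^{-t\xi}\,dt$ is a mixture of
product laws in which each $x_i$ has mean at most $1/2$. Under each of them,
$\E h^2\ge\sum_i\beta_i^2\Var x_i\ge\frac12\sum_i\beta_i^2\E x_i$. By Jensen's
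inequality and the second bound,
\[
\E_w\frac{h^2}{\xi}\ge\frac12\sum_i\beta_i^2\,\E_w\frac{x_i}{\xi}
\ge\frac14\sum_i\frac{\beta_i^2q_i}{a_0+a_i}.
\]
Thus $\kappa\le12d$ and $\rho\le1/2$.

For the running time, assume $\delta<1/2$. Start from $\theta_0=0$, and perform
each step with an error of at most $\delta/4$ in the log-loss. By
Theorem~\ref{thm:rate}, the gap after $k$ steps is at most
$2^{-k}d\log2+\delta/2$, and the log-loss stays below $d$. It remains to carry
out one step in polynomial time.

Scale $\xi_k$ to have minimum $1$. At each sample point
$e^{-nd}\le p_{\theta_k}\le\xi_k^{-s}$, so $c=\mu/\xi_k$ is at least $e^{-nd}/n$
there. The objective in \eqref{eqn:H} is at most $2^{d+1}$ at $\xi_k$, and hence
at $\xi[c]$. Therefore $\xi[c]\ge1/2$ on $\X$, and $\xi[c]\le n2^{d+1}e^{nd}$ on
the sample. By regularity and \eqref{eqn:cube},
$\xi[c]\le\Xi=\lceil dn2^{d+1}e^{nd}\rceil$ on $\X$. On the polytope
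$\{\xi\in\LL:1/4\le\xi\le2\Xi\}$ we have
$Q_\xi(h)\ge(2\Xi)^{-s-2}\max h^2$. So it suffices to solve \eqref{eqn:H} on
this polytope to polynomially many bits.

Membership in the polytope is easy to test, and the logarithm of the Lipschitz
constant of the objective is polynomially bounded on it. The objective can also
be evaluated to $b$ bits in polynomial time. Indeed, the trapezoidal rule for
$\Gamma(s)y^{-s}=\int_\R\exp(su-ye^u)\,du$ approximates $y^{-s}$ on
$[1/4,2\Xi]$, with relative error $2^{-b}$, by a combination of exponentials
$e^{-ty}$ whose number is polynomial in $s$, $b$ and $\log\Xi$ \cite{BM10}. Each
resulting sum factorizes as $\sum e^{-t\xi}=e^{-ta_0}\prod_i(1+e^{-ta_i})$.
A Lipschitz convex function with such an evaluation oracle can be minimized over
such a polytope in polynomial time by the ellipsoid method
\cite[Chapter 4]{GLS88}.

(ii) Take $\xi=1$ and $h=\sum_i(2x_i-1)$, and let $c$ put mass $2^{d-1}$ on each
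of $(0,\ldots,0)$ and $(1,\ldots,1)$. This gives $\kappa\ge d>s+1$.

(iii) We reduce from optimal linear arrangement. Given a simple graph on $r$
vertices, it is NP-hard to compute the minimum $\Lambda$ of
$\sum_{ij\text{ edge}}|\pi(i)-\pi(j)|$ over the bijections $\pi$ from the
vertices to $\{1,\ldots,r\}$ \cite{GJS76}. Form a list of $n=r^2+r^3$ points of
$\{0,1\}^r$ consisting of
\begin{itemize}
\item two copies of the indicator vector of each edge,
\item $r-\deg i$ copies of the indicator vector of each vertex $i$, and
\item $r^3$ copies of the zero vector.
\end{itemize}
The first two kinds give $r^2$ points, and no coordinate is constant.

If $z\ne0$, the sum of $K$ over the list is at most $r^3(r-1)+r^2\cdot r=r^4$.
If $z=0$ and $\pi(i)$ is the position of coordinate $i$, the sum is
\begin{align*}
r^4+\sum_{ij}2\big(\min\{\pi(i),\pi(j)\}-1\big)
&+\sum_i(r-\deg i)(\pi(i)-1)\\
&=r^4+\frac{r^2(r-1)}2-\sum_{ij}|\pi(i)-\pi(j)|,
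\end{align*}
which is at least $r^4$. So the largest possible sum is the integer
$I=r^4+r^2(r-1)/2-\Lambda$.

Put $d=r^{\lceil5/\varepsilon\rceil}$ and repeat each coordinate $d/r$ times.
This gives a regular sample $\mu$ in $\{0,1\}^d$ with $n\le d$. We claim that
$A(\mu)=dI/(rn)$. Keeping the copies together shows that $A(\mu)$ is at least
this large. Conversely, given an ordering of the $d$ coordinates and a point
$z$, retain only the first copy of each original coordinate. A point with $k$
leading agreements among the retained coordinates has at most $kd/r$ among all of
them. This proves the claim.

By Lemma~\ref{lem:prefix} and $s\le d^{1-\varepsilon}$, the assumed
approximation determines $dI/(rn)$ up to $O(d^{1-\varepsilon}\log d)$. Since
$d/(rn)\ge\frac12d^{1-4\varepsilon/5}$, for large $r$ it determines $I$, and
hence $\Lambda$.
\end{proof}

\section{Discussion and future directions}\label{sec:discussion}

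The formulas of $\lambda$-duality are continuous at $\lambda=0$, but the
guarantee that local search finds the estimate for all data need not be. On
a finite sample space it persists exactly under the face property, and for
hierarchical models exactly under decomposability. Even then, the admissible
deformation can shrink with the size of the model.

The closest earlier results concern the same algorithm. In \cite{KWR24},
convergence is proved in continuous time for convex objectives, and in
\cite{TWYZ25} the likelihood is shown to be monotone along \eqref{eqn:step}.
Guilmeau, Chouzenoux and Elvira \cite{GCE24} estimate $\lambda$-exponential
families by optimizing a bound on the likelihood. Uniqueness of the estimate is
classical for some continuous families, notably the Cauchy family \cite{C75} and
Student families with at least one degree of freedom \cite{KT91}.

Several ingredients of our proofs are borrowed. The family \eqref{eqn:family} is
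a marginal of the exponential family proportional to
$\nu(x)t^{s-1}e^{-t\xi(x)}$, and \eqref{eqn:step} is the corresponding EM
algorithm. From this viewpoint $\rho$ is a worst-case fraction of missing
information, the quantity that governs the local rate of EM \cite{DLR77,KKS21}.
Comparing Bregman divergences through their Hessians is the method of relative
smoothness \cite{BBT17,LFN18}. Theorem~\ref{thm:rate} obtains a global rate by
making this comparison in the space of data. Deriving a spectral gap from
a Lipschitz contraction, as in Lemma~\ref{lem:blocks}, is standard \cite{O09}.
Decomposable models have other characterizations, for instance by rational
estimates and by quadratic toric ideals, and the parity relation on a face of
the four-cycle also appears in that theory \cite{GMS06}. Our encoding of linear
arrangement follows Yannakakis's reduction to chain graphs \cite{Y81}.

All our negative results are about worst-case data. The samples depend on
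$\lambda$, and we make no claim about samples drawn from the model. It would be
useful to know how much misspecification is needed to create a spurious maximum,
since robustness is the usual reason for taking $\lambda<0$.

Some thresholds are not determined exactly. For independent coins we do not know
whether uniqueness holds all the way to $|\lambda|=1/(d-1)$, or what the
complexity is between $1/(24d)$ and $d^{-1+\varepsilon}$. For Markov chains we
do not know whether hardness begins where uniqueness ends. Finally, the face
property is a condition on finite sets, and Theorem~\ref{thm:dichotomy} says
nothing about countably infinite or continuous sample spaces.

\end{document}
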